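# Planning in POMDPs with State Requests Is Lattice-Hard Even When Few Belief Points Certify the Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Many POMDP planners bound the optimal value by storing values at a few beliefs and interpolating between these and the corner beliefs. We ask whether planning is tractable whenever a small set of beliefs and a short plan pin down the value. We prove that it is not, unless the closest vector problem for lattices can be approximated within a fixed polynomial factor in polynomial time. The result applies to every algorithm. It holds for sawtooth interpolation, two actions, no observations and a polynomial horizon $H$. It also holds when the agent can request the state at a cost of $H^{\alpha-1}$ times the value range, for any fixed $\alpha>0$. With polynomially many actions, we further prove that choosing the beliefs is NP-hard: for some $\kappa>0$, it is NP-hard to distinguish instances where $N$ points suffice from instances that need $2^{N^\kappa}$.

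## 1 Introduction

An agent acting under partial observability faces a number of possible beliefs that grows exponentially with the horizon. Practical planners cope by letting many branches of the search share a few beliefs. Consider a robot that can pay to switch on an accurate sensor. After each reading its belief is a corner of the simplex, so all branches that use the sensor meet in the same few nodes.

Avalos et al. (2024) formalize this setting as the *POMDP with State Requests (POMDP-SR)*. Their algorithm, AEMS-SR, shares the corner beliefs in a cyclic graph and reuses the improved corner values to tighten its bounds elsewhere. Point-based solvers such as HSVI (Smith and Simmons, 2005) and SARSOP (Kurniawati et al., 2008) also share beliefs inside the simplex, through interpolation.

These methods rest on the hope that a problem with a small description of this kind can be solved at a comparable cost. Classical hardness results leave that hope intact, because their instances are not required to have small upper-bound descriptions. So suppose that $N$ well-chosen beliefs and a short plan bring the upper and lower bounds together. Can some algorithm find the value in time polynomial in $N$?

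We make three contributions.

1. We show that no algorithm can, under a standard worst-case lattice assumption (Theorem 4). The values to be distinguished are near $0$ and near $1$. Improved corner values are the central ingredient of the proof.
2. Assuming only $\mathrm P\ne\mathrm{NP}$, we show that no efficient rule selects a point set of polynomially comparable size to the best one (Theorem 7).
3. We prove both results for ordinary POMDPs and for POMDP-SRs whose requests cost at most $H^{\alpha-1}$. The first result fails for costs of order $o(1/H)$.

## 2 Background

**POMDP-SR.** A POMDP $\mathcal P$ has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$, a reward function $R$, and a discount factor $\gamma<1$. We write $\tau(b,a,o)$ for the belief update and identify a state with its corner belief. In the POMDP-SR $\langle\mathcal P,c\rangle$, the agent may pay $c$ before any action to see the state. Define

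$$T_0F(b)=\max_a\Big[R(b,a)+\gamma\sum_oP(o\mid b,a)\,F(\tau(b,a,o))\Big],$$

$$TF(b)=\max\Big\{T_0F(b),\ -c+\sum_sb(s)\,T_0F(s)\Big\}.$$

The optimal value $V^*$ is convex and satisfies $V^*=TV^*$. Taking $c=\infty$ recovers the POMDP.

**Interpolation.** Let $\Upsilon$ be a finite set of pairs $(b_i,v_i)$ that includes every corner. Its *convex-hull interpolation* is

$$U_\Upsilon(b)=\min\Big\{\sum_ip_iv_i:\ p\ge0,\ \sum_ip_ib_i=b\Big\}.$$

The *sawtooth interpolation* allows at most one non-corner belief in the decomposition (Hauskrecht, 2000). If a belief is listed twice, we keep its smaller value.

**Lattices.** An instance of GapCVP consists of an invertible $B\in\mathbb Z^{d\times d}$, a target $v\in\mathbb Z^d$ and an integer $\rho\ge1$. Let $\Lambda=B\mathbb Z^d$. The instance is *close* if $\operatorname{dist}(v,\Lambda)\le\rho$ and *far* if $\operatorname{dist}(v,\Lambda)>100d^{5/2}\rho$. The task is to tell these cases apart.

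The best known algorithms for polynomial gaps take time exponential in $d$. The problem is at least as hard as approximating shortest vectors within the same factor (Goldreich et al., 1999), and the hardness of such approximations underlies lattice-based cryptography.

We use one theorem about lattices. Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer.

*Transference (Håstad, 1988).* For every $v\notin\Lambda$ there is $w\ne0$ such that $\langle w,\Lambda\rangle\subseteq\mathbb Z$ and

$$\|\langle w,v\rangle\|_{\mathbb T}\ \ge\ \|w\|_2\operatorname{dist}(v,\Lambda)/(6d^2+1).$$

## 3 Framework

**Certificates.** We first isolate the object that a point-based solver builds.

**Definition 1.** A set $\Upsilon$ is a *certificate* if $v_i\ge TU_\Upsilon(b_i)$ for all $i$. It is a sawtooth or a convex-hull certificate according to the interpolation used. Its *bound* is $U_\Upsilon(b_0)$, where $b_0$ is the initial belief. Its *size* is its length in bits.

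Every sawtooth certificate is a convex-hull certificate. A solver that starts from the MDP values at the corners and performs point backups holds a certificate at all times.

**Lemma 2.** *Every certificate satisfies $V^*\le U_\Upsilon$.*

*Proof.* Let $\Delta=\max_i(V^*(b_i)-v_i)$. Convexity gives $V^*\le U_\Upsilon+\Delta$. Hence $V^*(b_i)\le TU_\Upsilon(b_i)+\gamma\Delta\le v_i+\gamma\Delta$. So $\Delta\le\gamma\Delta$, which gives $\Delta\le0$. ∎

**Cheap requests.** We call a POMDP-SR *$\alpha$-cheap with horizon $H$* if:

- its initial state is known and it has a single observation;
- its rewards lie in $[0,2]$, and it enters a zero-reward sink after $H+1$ steps;
- $\gamma=1-1/(2H)$ and $c\le H^{\alpha-1}$;
- the corners alone carry a certificate with bound $1$.

In particular $V^*(b_0)\in[0,1]$. A *plan* is a sequence of $H+1$ actions without requests. From now on, $\alpha\in(0,1)$ and $\varepsilon\in(0,1/10]$ are arbitrary fixed constants.

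**Tests.** Both reductions build a small probabilistic automaton and then repeat it. A *test* has layers $X_0=\{s_0\},X_1,\dots,X_L$, stochastic matrices $P_a$ from each layer to the next, and an accepting set $F\subseteq X_L$. Each word in $\mathcal A^L$ has an acceptance probability.

A *test certificate with bound $\theta$* is a set $\Upsilon$ of pairs $(b,u)$ that includes all corners. Each $b$ lives on one layer, each $u$ lies in $[0,1]$, and the value at $s_0$ is at most $\theta$. The pairs satisfy

$$u\ge\max_aU_\Upsilon(bP_a)\ \text{ before the last layer},\qquad u\ge b(F)\ \text{ on the last layer}.\tag{1}$$

**Lemma 3.** *Given a test and rationals $\theta\ge0$ and $\delta>0$ with $\theta+\delta\le1$, one can build an $\alpha$-cheap POMDP-SR with the same actions. The construction time and the horizon are polynomial in the input size and $1/\delta$. Moreover:*

*(a) If some word is accepted with probability at least $\theta+\delta$, then some plan has value at least $1-\varepsilon$.*

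*(b) A sawtooth test certificate with bound $\theta$ yields a sawtooth certificate with bound at most $\varepsilon$. Its size is polynomial in the input size, $1/\delta$ and the size of the test certificate.*

*Proof sketch.* Repeat the test, count acceptances in the hidden state, and pay a slowly increasing function of the count. One round then affects the payoff by no more than the cost of a request. Full proofs are in the Appendix.

## 4 Online planning: hardness

Both theorems below remain true if $c$ is replaced by any larger cost, including $c=\infty$.

### 4.1 Arbitrary planners

**Theorem 4.** *There is a deterministic polynomial-time map from GapCVP instances to two-action, $\alpha$-cheap POMDP-SRs. It also outputs a polynomially bounded integer $N$ that exceeds the model size and the horizon, such that:*

- *if the instance is close, some plan has value at least $1-\varepsilon$;*
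- *if the instance is far, some sawtooth certificate of size at most $N$ has bound at most $\varepsilon$.*

In both cases a plan and a sawtooth certificate of size at most $N$ enclose $V^*(b_0)$ in an interval of length $\varepsilon$. In the close case the corners give the upper bound $1$. In the far case any plan gives the lower bound $0$.

Thus, unless GapCVP is in P, no algorithm running in time polynomial in $N$ approximates $V^*(b_0)$ within $1/3$, even under this promise. If GapCVP needs time $2^{\ell^{\Omega(1)}}$ on inputs of length $\ell$, then planning needs time $2^{N^{\Omega(1)}}$. The algorithm may use any representation.

The reduction passes through an integer problem that we call *Aggregation*. Its input is $q\ge1$ in unary, together with $A\in\mathbb Z^{n\times m}$ and $t\in\mathbb Z^n$ whose entries lie in $[-q,q]$. The instance is:

- *solvable* if $Ax=t$ for some $x\in\{0,1\}^m$;
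- *refutable* if some $\lambda\in\mathbb Z^n$ with $\|\lambda\|_\infty\le q$ satisfies $\langle\lambda,Ax-t\rangle\ne0$ for all $x\in\{0,1\}^m$.

**Lemma 5.** *GapCVP reduces to Aggregation in polynomial time. Close instances become solvable and far instances become refutable.*

**Lemma 6.** *From an Aggregation instance one can build, in polynomial time, a two-action test and an inverse-polynomial $\delta\in(0,1/2]$. If the instance is solvable, some word is accepted with probability $1/2$. If it is refutable, there is a polynomial-size sawtooth test certificate with bound $1/2-\delta$.*

*Proof sketch.* The agent writes $x$. A belief encodes a symmetric matrix $Q$, and acceptance falls short of $1/2$ by a multiple of $y^\top Qy$, where $y=Ax-t$. The actual belief has $Q$ proportional to the identity and may have exponentially many successors. A belief with $Q$ proportional to $uu^\top$, for a small integer vector $u$, has only polynomially many, because it remembers only one integer.

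We split the actual belief into one belief encoding $\lambda\lambda^\top$ and a remainder on corners that encode rank-one positive semidefinite matrices. The values of these corners can be improved to $1/2$. The belief encoding $\lambda\lambda^\top$ is strictly worse, since $\langle\lambda,y\rangle^2\ge1$. The model does not depend on $\lambda$; only the certificate does.

*Proof of Theorem 4.* Compose Lemmas 5, 6 and 3, with $\theta=1/2-\delta$. Let $N$ be a polynomial upper bound on all the resulting sizes. ∎

### 4.2 Choosing the points

For planners that must output a certificate, the assumption weakens to $\mathrm P\ne\mathrm{NP}$.

**Theorem 7.** *There are a constant $\kappa>0$ and a polynomial-time map from 3-CNF formulas to $\alpha$-cheap POMDP-SRs with polynomially many actions and $V^*(b_0)\le\varepsilon$. The map also outputs a polynomially bounded $N$ that exceeds the model size and the horizon, such that:*

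- *if the formula is satisfiable, some sawtooth certificate of size at most $N$ has bound at most $\varepsilon$;*
- *otherwise, every convex-hull certificate with fewer than $2^{N^\kappa}$ points has bound at least $1$.*

*Proof sketch.* We adapt the idea of Atserias and Müller (2020). The agent must write a complete decision tree refuting the formula, using too few registers. A hidden check compares one bit of a node with its child. A satisfying assignment points to a single path containing an error, and few beliefs suffice to follow that path. Without such an assignment, a certificate must watch many registers at once, which forces exponentially many beliefs.

Certificates can be checked in polynomial time by linear programming. So unless $\mathrm P=\mathrm{NP}$, no polynomial-time solver always finds a certificate with bound below $1$ when a small one with bound $\varepsilon$ exists.

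## 5 Bounds

We now relate the theorems to the bounds used in online search.

**FIB-SR.** The fringe bound of Avalos et al. (2024) is $U(b)=\max\{\max_a\langle b,\alpha_a\rangle,\langle b,\alpha_c\rangle\}$, where

$$\alpha_a(s)=R(s,a)+\gamma\sum_oP(o\mid s,a)\,U(\tau(s,a,o)),\qquad\alpha_c=\max_a\alpha_a-c.$$

**Lemma 8.** *The upper bounds of an AEMS-SR graph with a FIB-SR fringe form a convex-hull certificate after adding at most $|\mathcal S|(1+|\mathcal A||\Omega|)$ points.*

*Proof.* Store the graph's beliefs that precede a request decision, with their upper bounds. Add all corners and all beliefs $\tau(s,a,o)$, with their FIB-SR values. Each $\tau(b,a,o)$ is a mixture of the beliefs $\tau(s,a,o)$, with weights proportional to $b(s)P(o\mid s,a)$. Therefore $T_0U_\Upsilon(b)\le\max_a\langle b,\alpha_a\rangle$, and so $TU_\Upsilon\le U$. This covers the fringe and the added points. The value of an expanded node is a backup of stored values, so it also satisfies Definition 1. ∎

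**Reachable beliefs.** Online planners generate only reachable beliefs, and they need only a first action. Neither restriction removes the hardness.

**Corollary 9.** *Unless GapCVP is in P, no polynomial-time algorithm always selects a first action with loss at most $1/4$. With polynomially many actions, this holds under the following promise: an action sequence and a polynomial-size sawtooth certificate have gap at most $2\varepsilon$, and every stored non-corner belief is reachable in polynomially many steps.*

**Cost of a request.** Requesting the state at every step loses at most $c/(1-\gamma)=2Hc$ against the underlying MDP. For $c\le\varepsilon/(2H)$, solving that MDP therefore approximates the value within $\varepsilon$. So the exponent $-1$ in Theorem 4 cannot be lowered unless GapCVP is in P.

**Choice of assumption.** Both cases of Theorem 4 have short witnesses that can be checked in polynomial time. If distinguishing them were NP-hard under many-one reductions, then $\mathrm{NP}=\mathrm{coNP}$. This is why Theorem 4 uses a lattice problem.

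## 6 Related Work

**Complexity of planning.** Finite-horizon planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). Golowich et al. (2022) give a quasipolynomial algorithm, and a conditional lower bound, for observable POMDPs.

The closest result is that of Hsu et al. (2007), who prove NP-hardness when the beliefs reachable under an optimal policy have a small cover. Their promise concerns the optimal policy only. Ours also supplies a small proof that no policy does appreciably better. For MDPs, Křetínský and Meggendorfer (2020) show that finding a smallest core is NP-hard. To our knowledge, no earlier result gives hardness under a small point-based upper bound, or a gap like that of Theorem 7.

**State requests in POMDPs.** Avalos et al. (2024) prove that AEMS-SR terminates with an $\varepsilon$-optimal solution, but do not compare its cost with the smallest certificate. Kapoor and Nair (2025) bound the error from truncating blind action sequences in MDPs with a sensing cost. Asadi et al. (2026) study long-run values when the state is revealed at random.

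**Proof search.** Our question is the planning analogue of automatizability in proof complexity. Cryptographic barriers to proof search go back to Krajíček and Pudlák (1998) and Bonet et al. (2000). Arteche et al. (2024) use lattice assumptions for Frege systems. Theorem 7 borrows its encoded refutation from Atserias and Müller (2020) and its pigeonhole viewpoint from de Rezende et al. (2021).

Lemma 6 draws on two classical ideas: encoding signed linear automata in probabilistic ones (Turakainen, 1969), and decomposing diagonally dominant matrices into sparse rank-one terms (Barker and Carlson, 1975).

## 7 Conclusion

A small point set can certify the value of a POMDP without making that value easy to compute. Under a worst-case lattice assumption this holds for every algorithm, even with sawtooth interpolation and very cheap state requests. Finding a point set of polynomially comparable size is NP-hard.

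These are worst-case results on instances without observations, in which requests are cheap but never needed. They leave open which conditions on the observations make small certificates easy to find.

## A Notations

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th unit vector. Where fewer actions are described than the model has, the remaining actions copy one of those described. Other symbols are local to each proof.

## B Proofs

### B.1 Proof of Lemma 3

**The model.** Choose a polynomially bounded integer

$$K\ge\max\big\{1/\varepsilon,\ 5\delta^{-2}\ln(1/\varepsilon),\ (6(L+1)/\delta)^{1/\alpha}\big\}.$$

Set $H=K(L+1)$, $\gamma=1-1/(2H)$ and $c=6/(\delta K)$. Then $\gamma^H\ge1/2$ and $c\le K^\alpha/H\le H^{\alpha-1}$. Define

$$f(k)=\min\Big\{1,\max\Big\{0,\frac{3(k-\theta K)}{\delta K}-1\Big\}\Big\}.$$

This function is $0$ for $k\le(\theta+\delta/3)K$ and $1$ for $k\ge(\theta+2\delta/3)K$. Its increments lie in $[0,c/2]$.

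The states are the triples $(r,k,s)$ with $0\le k\le r<K$ and $s$ a test state, the terminal states $(K,k)$ with $0\le k\le K$, and a sink. Here $r$ counts completed rounds and $k$ counts acceptances. The initial state is $(0,0,s_0)$.

Before layer $L$, the component $s$ follows the test. From layer $L$ the state moves to $(r+1,k+\mathbf 1[s\in F],s_0)$, or to the corresponding terminal state if $r+1=K$. The state $(K,k)$ is reached at time $H$. It pays $\gamma^{-H}f(k)$ and moves to the sink. All other rewards are zero.

Giving the value $\gamma^{-h}$ to each state of time $h$, and $0$ to the sink, yields a certificate with bound $1$. So the model is $\alpha$-cheap.

**(a)** Repeat the word in every round. By Hoeffding's inequality, the value is at least $1-e^{-2\delta^2K/9}\ge1-\varepsilon$.

**(b)** Let $G(r,k)=\mathbb E f(k+\mathrm{Bin}(K-r,\theta))$ and $D(r,k)=G(r+1,k+1)-G(r+1,k)$. Then

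$$0\le D(r,k)\le c/2,\qquad G(r,k)=G(r+1,k)+\theta D(r,k).$$

For each test pair $(b,u)$ on layer $l$ and each $(r,k)$, store the belief $(r,k,b)$ with value

$$\gamma^{-h}\big[G(r+1,k)+uD(r,k)\big],\qquad h=r(L+1)+l.\tag{2}$$

Store the terminal states and the sink with their exact values. The corner $(r,k,s_0)$ then has value at most $\gamma^{-h}G(r,k)$.

We check the inequality for $T_0$ first. For $l<L$ it follows from (1), because (2) is affine and nondecreasing in $u$. For $l=L$ the successor is a mixture of two corners, so the backup is at most $\gamma^{-h}[G(r+1,k)+b(F)D(r,k)]$. This is at most (2).

Next consider a request. Since $T_0U_\Upsilon$ is at most the stored value at every corner, a request is worth at most

$$-c+\gamma^{-h}\big[G(r+1,k)+D(r,k)\big]\le\gamma^{-h}G(r+1,k),$$

where we used $\gamma^{-h}\le2$. This is again at most (2).

The bound is at most $G(0,0)\le e^{-2\delta^2K/9}\le\varepsilon$, by Hoeffding's inequality. There are at most $K^2$ copies of each test pair, and all numbers have polynomial length. ∎

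### B.2 Proof of Lemma 5

**Binary variables.** In a close instance, $Bz+e=v$ for some integer vectors $z,e$ with $\|e\|_\infty\le\rho$. Cramer's rule gives a computable polynomial bound on the bit length of $z$.

Write each $z_i$ as a fixed offset plus a binary number covering this range. Write each coordinate of $e$ as $-\rho$ plus a $p$-bit number, where $2\rho<2^p\le4\rho$. Collect all bits in $x'\in\{0,1\}^{m'}$. This gives integer data $A',t'$ with

$$A'x'-t'=Bz(x')+e(x')-v,\qquad\|e(x')\|_2\le3\rho\sqrt d\quad\text{for every }x'.$$

A close instance has a solution of $A'x'=t'$.

In a far instance, take $w$ from the transference theorem and multiply it by $\lfloor1/(2\|\langle w,v\rangle\|_{\mathbb T})\rfloor$. This preserves the transference inequality and puts $\|\langle w,v\rangle\|_{\mathbb T}$ in $[1/4,1/2]$. Hence $\|w\|_2\le7/(200\rho\sqrt d)$, and $|\langle w,e(x')\rangle|\le21/200<1/8$. Since $\langle w,Bz\rangle$ is an integer,

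$$\|\langle w,A'x'-t'\rangle\|_{\mathbb T}\ge1/8\quad\text{for every }x'.\tag{3}$$

**Small coefficients.** Expand $A'=\sum_{j<J}2^jA_j$ and $t'=\sum_{j<J}2^jt_j$, with entries in $\{-1,0,1\}$. Introduce carry vectors $g_1,\dots,g_{J-1}\in\mathbb Z^d$ and put $g_0=g_J=0$. Define

$$y_j=A_jx'-t_j+g_j-2g_{j+1},\qquad0\le j<J.$$

For all carries, $\sum_j2^jy_j=A'x'-t'$.

If $A'x'=t'$, take $g_j=2^{-j}\sum_{l<j}2^l(A_lx'-t_l)$. This vector is integral, because it equals $-\sum_{l\ge j}2^{l-j}(A_lx'-t_l)$. It satisfies $\|g_j\|_\infty\le m'+1$, and these carries make every $y_j$ zero.

Represent each carry entry as a sum of $2(m'+1)$ new bits minus $m'+1$. Stacking the $y_j$ gives $y=Ax-t$, with polynomially bounded entries. Close instances are solvable. Compute a polynomial bound $Y$ on $\|y\|_1$ over all $x$, and choose a polynomially bounded $q\ge8Y$ that also bounds all entries.

**The multiplier.** In a far instance, let $w_j\in[0,1)^d$ be the fractional part of $2^jw$. Round $qw_j$ to a nearest integer vector $\lambda_j$, and stack these into $\lambda$. Then $\|\lambda\|_\infty\le q$.

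The number $\langle\lambda,y\rangle/q$ is within $Y/(2q)\le1/16$ of $\sum_j\langle w_j,y_j\rangle$. That sum equals $\langle w,A'x'-t'\rangle$ modulo $1$. By (3), $\langle\lambda,y\rangle\ne0$ for every $x$. ∎

### B.3 Proof of Lemma 6

Let $a_1,\dots,a_m$ be the columns of $A$. Put $M=m+1$, $a_M=-t$ and $x_M=1$. Define

$$\mathcal U=\{e_i\}\cup\{e_i\pm e_j:i<j\},\qquad D=nq^2,\qquad Z=(2n^2+1)D,\qquad C=2(nqM)^2.$$

Note that $|\mathcal U|=n^2$. Set $\delta=1/(CZ)$.

**The test.** The actions are $0$ and $1$. The first two steps ignore the action.

1. From $s_0$, move to a state labelled by a matrix. Choose $-I$ with probability $D/Z$, and $uu^\top$ with probability $2D/Z$ for each $u\in\mathcal U$.
2. From the state labelled $Q$, move to a triple $(i,j,\sigma)$. The two pointers $i,j$ are independent and uniform in $[n]$. The sign $\sigma\in\{\pm1\}$ has conditional mean $Q_{ij}$. The label is forgotten.
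3. Process the columns $l=1,\dots,M$, one per step. For $l\le m$ the action is $x_l$. Each pointer that is not yet $*$ fires independently with probability $1/(M-l+1)$. A pointer $i$ that fires multiplies $\sigma$ by an independent sign of mean $x_l(a_l)_i/q$, and then becomes $*$.
4. Accept if $\sigma=-1$.

**Its beliefs.** Start from any belief on layer 1, and let $Q$ be the mean of its label. After $l$ columns, put $y=\sum_{k\le l}x_ka_k$ and $p=1-l/M$.

The two firing times are independent and uniform in $[M]$. So the law of the pointers depends only on $l$. Conditioning on the firing times gives

$$\mathbb E\big[\sigma\mathbf 1_{(i,j)}\big]=\frac{p^2Q_{ij}}{n^2},\qquad
\mathbb E\big[\sigma\mathbf 1_{(i,*)}\big]=\mathbb E\big[\sigma\mathbf 1_{(*,i)}\big]=\frac{p\,(Qy)_i}{n^2qM},\qquad
\mathbb E\big[\sigma\mathbf 1_{(*,*)}\big]=\frac{y^\top Qy}{(nqM)^2}.\tag{4}$$

Together with the law of the pointers, these quantities determine the belief. At $l=M$ we obtain

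$$\Pr[\text{accept}]=\frac12-\frac{y^\top Qy}{C},\qquad y=Ax-t.\tag{5}$$

A solution of $Ax=t$ is therefore accepted with probability $1/2$.

Suppose that $Q$ is a fixed multiple of $uu^\top$, where $u\in\mathbb Z^n$ and $\|u\|_\infty\le q$. By (4), the belief depends only on $l$ and the integer $\langle u,y\rangle$. Thus at most

$$(M+1)(2nq^2M+1)\tag{6}$$

later beliefs are reachable.

**The certificate.** Let $\lambda$ refute the instance. Define integer weights $\mu$ on layer 1 as follows.

- The label $-I$ has weight $D$.
- For $i<j$, the label $(e_i\pm e_j)(e_i\pm e_j)^\top$ whose sign is that of $\lambda_i\lambda_j$ has weight $|\lambda_i\lambda_j|$.
- The label $e_ie_i^\top$ has weight $D+\lambda_i^2-\sum_{j\ne i}|\lambda_i\lambda_j|$.
- All other labels have weight zero.

All weights lie in $[0,2D]$. Comparing entries gives $\sum_Q\mu(Q)\,Q=\lambda\lambda^\top$. Let $\omega\le Z$ be the total weight and put $b_\lambda=\mu/\omega$. The mean label of $b_\lambda$ is $\lambda\lambda^\top/\omega$.

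Store the following pairs:

- for each $u\in\mathcal U$, the corner $uu^\top$ and all beliefs reachable from it, with value $1/2$;
- the belief $b_\lambda$ and all beliefs reachable from it, with value $1/2-1/(C\omega)$;
- the corner $s_0$, with value $1/2-\delta$;
- all remaining corners, with value $1$.

By (4) and (6), this set has polynomial size.

Each family in the first two items is closed under actions and has a constant value. So it satisfies (1) before the last layer. On the last layer, (1) follows from (5), since $\langle u,y\rangle^2\ge0$ and $\langle\lambda,y\rangle^2\ge1$. Corners with value $1$ satisfy (1) trivially.

It remains to check $s_0$. Its successor dominates $(\omega/Z)b_\lambda$ entrywise, *with equality at the label $-I$*. The remainder therefore lies on the corners $uu^\top$, whose value is $1/2$. This decomposition uses one non-corner belief and has value

$$\frac\omega Z\Big(\frac12-\frac1{C\omega}\Big)+\Big(1-\frac\omega Z\Big)\frac12=\frac12-\delta.\qquad∎$$

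### B.4 Proof of Theorem 7

Let the formula have $n\ge4$ variables, at least one clause and no repeated clauses. Its size is then polynomial in $n$.

**The test.** A *slot* is a pair $(i,g)$, with level $0\le i\le n$ and register $g\in[n+1]$. The agent writes the slots in lexicographic order.

- For $i<n$, it names two registers $(g_0,g_1)$ and then writes a string $z\in\{0,1\}^i$, one bit per step. The intended meaning is that slot $(i+1,g_e)$ holds the extended string $ze$.
- For $i=n$, it names a clause, intended to be falsified by that slot's assignment.

The first step of the test draws a uniformly random *job* $(i,g,e,\ell)$, with $i<n$, $g\in[n+1]$, $e\in\{0,1\}$ and $\ell\in[i+1]$. Let $J$ be the number of jobs. The state remembers its job, and all later transitions are deterministic.

A job waits until slot $(i,g)$ is written. It records its *target* $(i+1,g_e)$ and the bit $\nu=(ze)_\ell$, and becomes *active*. It is resolved when its target is written:

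- if $i+1<n$, it rejects when the target's $\ell$-th bit differs from $\nu$;
- if $i+1=n$, it rejects when setting variable $\ell$ to $\nu$ satisfies the named clause.

Otherwise it accepts. The verdict is kept to the end of the test.

Every slot is followed by a *scramble*. The agent writes a string $\xi$ with one bit for each slot, and an active job records the bit of its target. One further step erases this bit.

The test has polynomial size. Apply Lemma 3 with $\delta=1/J$ and $\theta=1-1/J$.

**The true value.** Suppose that no job rejects some word. By induction, level $i$ then contains all $2^i$ strings, for each $i\le n-1$. This is impossible, since $n+1<2^{n-1}$.

So every word is accepted with probability at most $\theta$. Storing all reachable beliefs with value $\theta$, and the other corners with value $1$, gives a possibly very large test certificate. Lemmas 3 and 2 give $V^*(b_0)\le\varepsilon$.

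**Satisfiable formulas.** Let $x^*$ be a satisfying assignment. While reading a word, maintain a *current slot* $(i,g)$, initially $(0,1)$, and keep three groups of jobs:

1. the jobs $(i-1,g',x^*_i,\ell)$ of the previous current slot, if $i\ge1$;
2. the jobs $(i,g,x^*_{i+1},\ell)$, if $i<n$;
3. all jobs of levels above $i$.

As soon as a kept job rejects, keep that job alone.

Until then, the first group targets the current slot and expects the string $x^*_1\cdots x^*_i$. If that slot is written without a rejection and $i<n$, it holds this string. The current slot then becomes $(i+1,g_e)$ with $e=x^*_{i+1}$, which preserves the property. The kept set only shrinks. At level $n$ the named clause is satisfied by $x^*$, so some kept job rejects.

Before a rejection, the states of the kept jobs are determined by the layer, the current slot, the previous register, the next register and one scramble bit. Indeed, the third group is still waiting, the recorded assignment bits agree with $x^*$, and during a scramble all active kept jobs share one target. After a rejection, a single state is kept. So only polynomially many sets $W$ of kept states occur over all words.

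Store the uniform belief on each $W$ with value $1-1/|W|$. Give $s_0$ the value $\theta$ and the other corners the value $1$. If an action leads from $W$ to the kept set $W'$, then sawtooth interpolation gives at most

$$\frac{|W'|}{|W|}\Big(1-\frac1{|W'|}\Big)+1-\frac{|W'|}{|W|}=1-\frac1{|W|}.$$

The same computation with $J$ in place of $|W|$ handles $s_0$. On the last layer, $W$ is a single rejecting state. So (1) holds, and Lemma 3 gives the required certificate.

**Unsatisfiable formulas.** Take a convex-hull certificate of the repeated model with fewer than $2^n$ points. We use the following *descent property*.

> Let $(b,v)$ be a stored pair supported on states of time $h$. Take any word of length $j\le H-h$. Then some stored pair $(b',v')$ has $v\ge\gamma^jv'$, with $b'$ supported inside the belief reached from $b$ by that word.

For one action $a$, we have $v\ge\gamma U_\Upsilon(\tau(b,a,o))$, where $o$ is the only observation. Take the pair of least value among those used by an optimal decomposition. Longer words follow by induction.

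Starting at the root, we apply descent while maintaining the following invariant on the support before each slot:

- all earlier rounds were accepted, and no job in the current round has rejected;
- the active jobs have fewer than $n$ distinct targets;
- each targeted slot of level $i$ is assigned a string in $\{0,1\}^i$ that agrees with all active jobs targeting it.

The invariant holds after the first step of a round, when no job is active.

To write slot $(i,g)$, use its assigned string $z$, or any string if it is not targeted. If $i=n$, name a clause falsified by $z$, which exists because the formula is unsatisfiable. If $i<n$, choose two distinct untargeted slots of level $i+1$ and assign them $z0$ and $z1$. They exist because at most $n-1$ of the $n+1$ slots are targeted. These choices preserve the first and third conditions.

The scramble restores the second condition. Consider the stored beliefs supported at the time just before erasure whose supports contain active jobs with at least $n$ distinct targets. The recorded bits of each such belief are compatible with at most a $2^{-n}$ fraction of the strings $\xi$. There are fewer than $2^n$ stored beliefs, so some $\xi$ is compatible with none of them.

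Apply descent along the slot and this $\xi$. The resulting stored belief is compatible with $\xi$, so it has fewer than $n$ targets. Apply descent once more through the erasure step.

After all $K$ rounds we reach the corner $(K,K)$. By Lemma 2 its stored value is at least $\gamma^{-H}f(K)=\gamma^{-H}$. Hence the value at the root is at least $1$.

Finally, let $N$ be a polynomial in $n$ that exceeds the model size, the horizon and the certificate size in the satisfiable case. Choose $\kappa>0$ such that $N^\kappa\le n$ for all $n\ge4$. ∎

### B.5 Proof of Corollary 9

Extend the model of Theorem 4 by a new initial state with three actions:

- *play* moves to the old initial state;
- *quit* pays $1/2$ and moves to the sink;
- *build* pays $-2$ and enters a sampler.

In the sampler the agent names between $1$ and $Z$ old states, with $Z$ as in B.3. The $j$-th named state replaces the state held so far with probability $1/j$. A final action moves to the held state. The sampler has polynomial size and pays no rewards. It can produce every belief on the old states with a common denominator at most $Z$.

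Every stored non-corner belief is a copy of $b_\lambda$, or is reachable within one round from such a copy or from a corner. Since $b_\lambda$ has denominator $\omega\le Z$, all these beliefs are now reachable in polynomially many steps.

Give the sampler's corners the value $2$. This satisfies Definition 1, because all stored values are at most $2$. So *build* is worth at most $0$.

In a far instance, *play* is worth at most $\varepsilon$. The root can be stored with value $1/2$, which *quit* attains.

In a close instance, the root can be stored with value $1$. Since $K\ge1/\varepsilon$, *play* followed by the plan earns at least $\gamma(1-\varepsilon)\ge1-2\varepsilon\ge4/5$.

The promise holds in both cases. An action with loss at most $1/4$ must be *play* in the close case and *quit* in the far case, so selecting one decides GapCVP. ∎
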